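# How Steep Can a Submodular Certificate of Positive Semidefiniteness Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies functions that turn positive semidefiniteness of an $n\times n$ matrix into a submodular constraint. Clark, Hou, Bushnell, and Poovendran built such a function from a Gaussian quadratic form and used it to select input nodes. The resulting greedy guarantee depends on the order to which the function vanishes as the smallest eigenvalue rises to zero, and for the Gaussian function this order is $(n+1)/2$. We determine the infimum of the order over all functions that are submodular under positive semidefinite increments. It is given in every dimension by an explicit recursion, and equals $n/3+\frac49\ln n+O(1)$. The Gaussian function is therefore optimal exactly when $n\le2$. We also show that requiring submodularity only under diagonal increments changes the answer for spectral functions by at most $1/2$, give a sharp determinant correction that makes the exponentiated inverse trace supermodular, and prove a lower bound for functions designed for a single signed network.

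## 1 Introduction

Many design problems in networked control ask for a small number of interventions that make a symmetric matrix positive semidefinite. One example is choosing the input nodes of a consensus network so that the grounded Laplacian has no eigenvalue below a target. The smallest eigenvalue is not submodular in the input set [3], so the standard analysis of greedy selection does not apply to it.

Clark et al. [1] avoided this difficulty by changing the objective. Let $D(S)$ be the diagonal indicator matrix of a set $S$, and let $\mathbf w$ be a standard Gaussian vector. They showed that
$$Q(S)=\mathbf E\left(\min\{\mathbf w^T(A+\alpha D(S))\mathbf w,\,0\}\right)$$
is increasing and submodular. It vanishes exactly when $A+\alpha D(S)$ is positive semidefinite. Their greedy bound is the logarithm of a ratio of two values of $Q$, and they left open how this bound depends on the spectrum.

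That dependence is governed by how flat $Q$ is near its zero set. If the smallest eigenvalue is $-\delta$, then $|Q|$ can be of order $\delta^{(n+1)/2}$, which puts the term $\frac{n+1}{2}\ln(1/\delta)$ in the bound. It is natural to ask how much of this flatness comes from the Gaussian vector, and how much is forced by submodularity itself.

In this paper, we answer that question in every dimension. The infimum of the achievable exponents is $p_n$, where
$$p_1=1,\qquad p_{m+1}=\frac{p_m+2+\sqrt{9p_m^2-4p_m+4}}{4}.\tag{1}$$
Thus $p_2=3/2$, $p_3=(7+\sqrt{73})/8<2$, and $p_n=n/3+\frac49\ln n+O(1)$. The proof has two parts. First, a maximum principle shows that each positive eigenvalue forces additional flatness, in an amount that depends on the flatness already present. Second, we match these amounts with a function built from the inverse trace and the elementary symmetric polynomials of the eigenvalues. No change in the distribution of $\mathbf w$ can produce this improvement.

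Section 2 discusses related work, and Section 3 collects background. Section 4 formulates the problem. Section 5 proves the matching bounds. Section 6 gives three extensions. Section 7 lists numerical values, and Section 8 concludes.

## 2 Related Work

The closest work is [1], which introduced $Q$ and also proposed sufficient conditions based on the inverse trace and the determinant. Maximizing the smallest eigenvalue of a grounded Laplacian was shown to be NP-hard in [3]. We know of no earlier lower bound on the flatness of a replacement for $Q$, and of no replacement with a smaller exponent.

Submodularity of trace functions $\mathbf{trace}\,f(A)$ is governed by operator monotonicity of $\pm f'$ [4, 5, 6, 7]. Operator monotone functions are analytic, so this theory gives no function that vanishes exactly on the positive semidefinite cone. Approximate forms of submodularity for spectral objectives appear in [8, 9]. The inverse trace of a principal submatrix is supermodular for $M$-matrices [5], but this can fail even under diagonal dominance [10]. The idea of gaining supermodularity by raising a function to a power was developed for vector norms in [11].

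For Boolean functions, the range needed by a submodular surrogate is called the goal value, and it can be exponential [12, 13]. Section 6.3 gives a spectral example in that spirit. Our main results concern continuous functions of a matrix and use different methods.

## 3 Notation and Preliminaries

This section fixes notation and records the facts used later.

Let $V=\{1,\dots,n\}$, and let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. We write $A(S)$ for the principal submatrix indexed by $S$, $\|A\|$ for the spectral norm, and
$$\delta(A)=\max\{0,-\lambda_{min}(A)\},\qquad A_\delta=\mathrm{diag}(-\delta,1,\dots,1).$$
A function $F$ is *spectral* if $F(UAU^T)=F(A)$ for all orthogonal $U$. It is *nonincreasing* if $F(A+P)\le F(A)$ for all $P\succeq0$. It is *Loewner supermodular* if
$$F(A+P+P')+F(A)\ge F(A+P)+F(A+P')\quad\text{for all }P,P'\succeq0.\tag{2}$$
For a $C^2$ function on $\mathbb S^n$, or on the positive definite cone, (2) is equivalent to $d^2F(A)[xx^T,yy^T]\ge0$ for all $A,x,y$.

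If $\lambda_1,\dots,\lambda_d$ are distinct, the eigenvalues of $\mathrm{diag}(\lambda)+E$ are smooth in the symmetric matrix $E$ near $0$, and they equal
$$\lambda_i+E_{ii}+\sum_{j\ne i}\frac{E_{ij}^2}{\lambda_i-\lambda_j}+O(\|E\|^3).\tag{3}$$

We let $e_k(B)=\sum_{|J|=k}\det B(J)$, which is the $k$th elementary symmetric polynomial of the eigenvalues of $B$. For positive eigenvalues, Newton's inequalities give $e_{k-1}^2\ge e_ke_{k-2}$, and $\ln e_k$ is a concave function of the eigenvalues [16].

Finally, we describe the sequence (1). For $p>0$, let $\rho(p)$ be the unique positive root $q$ of $2q^2+(3p-2)q-p$. Then (1) reads $p_{m+1}=p_m+q_m$, where $q_m=\rho(p_m)$. This quadratic enters both of our bounds through the identity
$$(\sigma-1)q(1+q)-\sigma(1-q)^2=2q^2+(3p-2)q-p,\qquad \sigma=p+q.\tag{4}$$

**Lemma 1.** *The function $\rho$ is continuous and strictly decreasing, with values in $(1/3,1)$. We have $1/2=q_1>q_2>\cdots$ and $p_n=n/3+\frac49\ln n+O(1)$.*

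*Proof:* The function $\rho$ is the inverse of $q\mapsto 2q(1-q)/(3q-1)$, which decreases from $\infty$ to $0$ on $(1/3,1)$. Hence the $q_m$ decrease, $p_m\ge m/3$, and
$$3q_m-1=2q_m(1-q_m)/p_m.$$
This gives $q_m=1/3+O(1/m)$ and then $p_m=m/3+O(\ln m)$. Substituting these estimates back gives $q_m=\frac13+\frac4{9m}+O(m^{-2}\ln m)$. Summing over $m$ completes the proof. ∎

## 4 Problem Formulation and Motivation

This section defines the functions we study and relates their flatness to input selection.

A *certificate* is a continuous, nonincreasing, Loewner supermodular function $F:\mathbb S^n\to[0,\infty)$ such that $F(A)=0$ if and only if $A\succeq0$. We do not assume that $F$ is smooth, homogeneous, or spectral. Monotonicity and (2) say exactly that
$$S\mapsto -F\Big(A+\sum_{i\in S}P_i\Big)$$
is increasing and submodular for every $A$ and every finite family $P_i\succeq0$. Input selection uses $P_i=\alpha D(\{i\})$, while edge addition and sensor selection use other increments.

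The *order* $\mathrm{ord}(F)$ is the infimum of the $p>0$ for which there is a $\kappa>0$ with
$$F(A)\ge\kappa\,\delta(A)^p\quad\text{whenever }\|A\|\le1.\tag{5}$$
The order is $\infty$ if there is no such $p$. Our problem is to compute
$$\inf\{\mathrm{ord}(F): F\text{ is a certificate on }\mathbb S^n\}.$$

To see the role of the order, suppose that $A\not\succeq0$, and let $S^*$ be a smallest set with $A+\sum_{i\in S^*}P_i\succeq0$. The greedy algorithm repeatedly adds the increment that decreases $F$ the most, and returns a set $\hat S$ once $F=0$. Let $A'$ be its last matrix that is not positive semidefinite. Wolsey's theorem [2], used as in [1], gives
$$\frac{|\hat S|}{|S^*|}\le1+\ln\frac{F(A)}{F(A')}.\tag{6}$$
If the data are scaled so that $\|A\|,\|A'\|\le1$, then (5) bounds the right side by
$$1+\ln\frac{F(-I)}{\kappa}+p\ln\frac1{\delta(A')}.$$
The order is thus the best coefficient of $\ln(1/\delta)$ in this estimate.

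The function of [1] is $Q(S)=-F_G(A+\alpha D(S))$, where $F_G(A)=\mathbf E(\max\{-\mathbf w^TA\mathbf w,0\})$.

**Proposition 1.** *The function $F_G$ is a certificate of order $(n+1)/2$. No certificate obtained by giving $\mathbf w$ another distribution has smaller order.*

*Proof:* The map $u\mapsto\max\{-u,0\}$ is convex and nonincreasing, and $\mathbf w^TP\mathbf w\ge0$ for $P\succeq0$. This gives (2) and monotonicity. Continuity is clear, and the zero set is correct because $\mathbf w$ has full support.

Since $F_G$ is spectral and nonincreasing, $A_\delta$ minimizes it among matrices with $\|A\|\le1$ and $\delta(A)=\delta$. Substituting $(w_2,\dots,w_n)=\sqrt\delta\,v$ gives
$$F_G(A_\delta)=\frac{\delta^{(n+1)/2}}{(2\pi)^{n/2}}\int\max\{w_1^2-|v|^2,0\}\,e^{-(w_1^2+\delta|v|^2)/2}\,dw_1\,dv.$$
For $0<\delta\le1$, the integral lies between two positive constants.

For any other distribution of $\mathbf w$, averaging the certificate over orthogonal conjugations preserves (5) and produces a constant multiple of $F_G$. ∎

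## 5 Optimal Order of a Certificate

This section proves the main result. We first show that every certificate has order at least $p_n$, and then construct certificates whose orders approach $p_n$.

### 5.1 Lower Bound on the Order

The first lemma turns (2) into a differential inequality for the eigenvalues. For smooth functions, it is a case of the Hessian formula for spectral functions [14]. We avoid smoothness by touching from above, as in the theory of viscosity solutions [15].

For $z\in\mathbb R^d$ and a $C^2$ function $\Psi(\lambda_1,\dots,\lambda_d)$, define
$$\mathcal G_z\Psi=\sum_{i,j}|z_i||z_j|\,\partial_i\partial_j\Psi+\sum_{i\ne j}z_iz_j\frac{\partial_i\Psi-\partial_j\Psi}{\lambda_i-\lambda_j},$$
where both sums are over ordered pairs. This operator annihilates constants and $\sum_i\lambda_i$.

**Lemma 2.** *Let $F$ be a spectral certificate. Let $f(\lambda)$ be its value on a diagonal matrix, viewed as a function of $d$ of the entries with the others fixed. Suppose that $\Psi$ is $C^2$ and that $f-\Psi$ has a local maximum at a point $\lambda$ with distinct coordinates. Then $\mathcal G_z\Psi(\lambda)\ge0$ for every $z$.*

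*Proof:* We work in the $d\times d$ block and leave the other block unchanged. Put $u_i=\sqrt{\max\{z_i,0\}}$ and $v_i=\sqrt{\max\{-z_i,0\}}$, and let
$$E=uu^T+vv^T,\qquad Z=uv^T+vu^T.$$
Then $E\pm Z=(u\pm v)(u\pm v)^T\succeq0$. Also $E_{ii}=|z_i|$, $Z_{ii}=0$, and $E_{ij}^2-Z_{ij}^2=z_iz_j$.

For diagonal $\Lambda$ and $h>0$, apply (2) at $\Lambda-hE$ with increments $h(E\pm Z)$. The two matrices $\Lambda\pm hZ$ are conjugate by a diagonal sign matrix, so
$$F(\Lambda+hE)+F(\Lambda-hE)\ge2F(\Lambda+hZ).\tag{7}$$
For small $h$, the implicit function theorem gives a diagonal $\Lambda_h$ near $\mathrm{diag}(\lambda)$ such that $\Lambda_h+hZ$ has eigenvalues exactly $\lambda$. By (3),
$$(\Lambda_h)_{ii}=\lambda_i-h^2\sum_{j\ne i}\frac{Z_{ij}^2}{\lambda_i-\lambda_j}+O(h^3).$$
By (3) again, the eigenvalues of $\Lambda_h\pm hE$ are
$$\lambda_i^\pm=\lambda_i\pm h|z_i|+h^2\sum_{j\ne i}\frac{z_iz_j}{\lambda_i-\lambda_j}+O(h^3).$$
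Inequality (7) and the local maximum now give
$$0\le f(\lambda^+)+f(\lambda^-)-2f(\lambda)\le\Psi(\lambda^+)+\Psi(\lambda^-)-2\Psi(\lambda).$$
The right side equals $h^2\mathcal G_z\Psi(\lambda)+o(h^2)$. ∎

The next lemma shows that raising one eigenvalue from $0$ to $1$ makes the certificate flatter.

**Lemma 3.** *Let $F$ be a spectral certificate. Let $f(\delta,\mu)$ be its value on a matrix with eigenvalues $-\delta$, $\mu$, and $n-2$ fixed nonnegative numbers. Suppose that $p>0$ and that $f(\delta,0)\le C\delta^p$ for $0<\delta\le1$. Then $f(\delta,1)=O(\delta^{p+q})$ on $(0,1]$ for every $0<q<\rho(p)$.*

*Proof:* Put $\sigma=p+q$ and
$$\Theta(a)=\sigma(\sigma-1)\theta^2-2\sigma(1-a)\theta+a(1+a).$$
We choose $\theta>0$ so that $\Theta(q)<0$. If $\sigma\le1$, any large $\theta$ works, since $q<1$. If $\sigma>1$, then $\theta=(1-q)/(\sigma-1)$ works by (4). It follows that
$$\Theta(a)\le\Theta(q)<0\quad\text{for }-1\le a\le q.\tag{8}$$

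At the point $\lambda=(-\delta,\mu)$, take $z=(\theta\delta,-\mu)$. For the monomial $\psi=\delta^\sigma\mu^{-a}$, differentiation gives
$$\frac{\mathcal G_z\psi}{\psi}=(\sigma\theta+a)^2-\sigma\theta^2+a-2\theta\,\frac{\sigma\mu-a\delta}{\mu+\delta}=\Theta(a)+O(\delta/\mu).$$
Fix $K\ge1$ so large that this is negative for $a\in\{0,q\}$ on the region
$$\Omega=\{(\delta,\mu):0<\delta\le1,\ \mu\ge K\delta\}.$$
Then $\Psi=CK^q\delta^\sigma(1+\mu^{-q})$ satisfies $\mathcal G_z\Psi<0$ on $\Omega$. Monotonicity gives $f\le C\delta^p$ on $\Omega$, so $f\le\Psi$ on the boundary pieces $\delta=1$ and $\mu=K\delta$.

Let $\epsilon>0$, and suppose that $f-\Psi-\epsilon(1-\delta+\mu)$ is positive somewhere in $\Omega$. This function is at most $C\delta^p-\epsilon\mu$, so its superlevel sets at positive levels are compact. It therefore attains a positive maximum, which must be at an interior point. Lemma 2 gives $\mathcal G_z\Psi\ge0$ at that point, a contradiction.

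Letting $\epsilon\to0$ shows that $f\le\Psi$ on $\Omega$. Hence $f(\delta,1)\le2CK^q\delta^\sigma$ for $\delta\le1/K$. For larger $\delta$, the same bound follows from $f\le C\delta^p$. ∎

**Theorem 1.** *Every certificate on $\mathbb S^n$ has order at least $p_n$. If $F$ is spectral, then $F(A_\delta)=O(\delta^p)$ for every $p<p_n$.*

*Proof:* Suppose first that $F$ is spectral. Taking $P=P'$ in (2) shows that $\delta\mapsto F(\mathrm{diag}(-\delta,0,\dots,0))$ is midpoint convex, and hence convex. It vanishes at $0$, so it is $O(\delta)$ on $[0,1]$.

Now raise the zero eigenvalues to $1$, one at a time. By Lemma 3 and the continuity of $p\mapsto p+\rho(p)$, the value after $j$ steps is $O(\delta^p)$ for every $p<p_{j+1}$. The case $j=n-1$ is the claim about $A_\delta$, and it rules out (5) for $p<p_n$.

For a general certificate, the average $\int F(UAU^T)\,dU$ over the orthogonal group is a spectral certificate. It satisfies (5) whenever $F$ does. ∎

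### 5.2 Construction and Proof of Supermodularity

Given $c,s>0$ and $a_1,\dots,a_n\ge0$, define
$$\phi(B)=c\,\mathbf{trace}(B^{-1})-\sum_{k=1}^na_k\ln e_k(B)\qquad(B\succ0)$$
and
$$F(A)=\inf\left\{t^{-s}e^{\phi(I+tA)}:\ t>0,\ I+tA\succ0\right\}.\tag{9}$$
The infimum over $t$ is modeled on the Chernoff bound for a Gaussian quadratic form. The polynomials $e_k$ allow large eigenvalues of different ranks to carry different exponents, as the recursion (1) requires.

**Lemma 4.** *The function (9) is spectral, nonincreasing, continuous, and homogeneous of degree $s$. It vanishes exactly on the positive semidefinite cone and is smooth outside that cone. It satisfies (5) with $p=s+\sum_ka_k\min\{k,n-1\}$. If $d^2F(A)[xx^T,yy^T]\ge0$ for all $A\not\succeq0$ and all $x,y$, then $F$ is a certificate.*

*Proof:* The function $\phi$ is spectral and nonincreasing, so $F$ is as well. Homogeneity follows by rescaling $t$. If $A\succeq0$, letting $t\to\infty$ gives $F(A)=0$.

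Suppose that $\delta=\delta(A)>0$. On $(0,1/\delta)$, the function $-s\ln t+\phi(I+tA)$ has second derivative at least $s/t^2$, and it tends to $+\infty$ at both ends. It thus has a unique nondegenerate minimizer. By the implicit function theorem, $F$ is positive and smooth near $A$. Taking $t=1/(2\delta)$ gives $F(A)\le(2\delta)^se^{\phi(I/2)}$, which proves continuity at the cone.

If also $\|A\|\le1$, then for $t<1/\delta$ all eigenvalues of $I+tA$ are at most $2/\delta$, and one of them is below $1$. Hence
$$e_k(I+tA)\le\binom nk(2/\delta)^{\min\{k,n-1\}}.$$
Together with $t^{-s}\ge\delta^s$, this gives (5).

For the last claim, choose $C^2$ convex nondecreasing functions $\chi_\epsilon$ on $[0,\infty)$ that vanish on $[0,\epsilon]$ and converge to the identity as $\epsilon\to0$. Then $\chi_\epsilon\circ F$ is $C^2$ on all of $\mathbb S^n$ and vanishes near the cone. Outside the cone, its second derivative in directions $P,P'\succeq0$ is
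$$\chi_\epsilon''\,dF[P]\,dF[P']+\chi_\epsilon'\,d^2F[P,P']\ge0.$$
Thus $\chi_\epsilon\circ F$ satisfies (2), and so does its limit $F$. ∎

We next compute the second derivative. Let $B=\mathrm{diag}(1/r_1,\dots,1/r_n)\succ0$. For vectors $x,y$, put $\xi_i=\sqrt{r_i}\,x_i$ and $\eta_i=\sqrt{r_i}\,y_i$. Let $J_k$ be a random $k$-subset of $V$ with $Pr(J_k=J)=\det B(J)/e_k(B)$. Define
$$\pi_i^k=Pr(i\in J_k),\qquad \pi_{ij}^k=Pr(i,j\in J_k),$$
$$\Gamma^k_{ii}=(\pi_i^k)^2,\qquad\Gamma^k_{ij}=\pi_i^k\pi_j^k-\pi_{ij}^k\quad(i\ne j).$$
Since $|J_k|=k$, we have $\sum_j\Gamma_{ij}^k=\pi_i^k$.

**Lemma 5.** *At $B$, we have $d(\ln e_k)[xx^T]=\sum_i\pi_i^k\xi_i^2$ and*
$$-d^2(\ln e_k)[xx^T,yy^T]=\sum_{i,j}\Gamma^k_{ij}\xi_i^2\eta_j^2+\sum_{i\ne j}\pi^k_{ij}\xi_i\eta_i\xi_j\eta_j\ \ge\ \Big(\sum_i\pi_i^k\xi_i\eta_i\Big)^2.$$

*Proof:* Expanding the principal minors shows that $e_k(B+\epsilon xx^T+\epsilon'yy^T)/e_k(B)$ is the expectation, over $J=J_k$, of
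$$1+\epsilon|\xi_J|^2+\epsilon'|\eta_J|^2+\epsilon\epsilon'\left(|\xi_J|^2|\eta_J|^2-\langle\xi_J,\eta_J\rangle^2\right).$$
Differentiating the logarithm gives both identities.

For $i\ne j$, let $\hat e_l$ denote the elementary symmetric polynomials of the diagonal entries of $B$ other than the $i$th and $j$th, with $\hat e_l=0$ for $l$ out of range. By Newton's inequalities,
$$\Gamma_{ij}^k=\frac{\hat e_{k-1}^2-\hat e_k\hat e_{k-2}}{r_ir_j\,e_k(B)^2}\ge0.$$
The stated inequality now follows from $\xi_i^2\eta_j^2+\xi_j^2\eta_i^2\ge2\xi_i\eta_i\xi_j\eta_j$. ∎

Fix $A\not\succeq0$. To determine the sign of $d^2F(A)$, we may rotate and rescale so that $A$ is diagonal and the minimizer in (9) is $t=1$. Put $B=I+A$, so that $r_iA_{ii}=1-r_i$ and $\max_ir_i>1$.

Let $\varphi(A,t)=-s\ln t+\phi(I+tA)$. Since $\ln F=\min_t\varphi$, its Hessian is $\varphi_{AA}-\varphi_{At}\varphi_{tA}/\varphi_{tt}$. Therefore
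$$\frac{d^2F(A)[xx^T,yy^T]}{F(A)}=\mathcal E:=g(\xi)g(\eta)+H-\frac{\omega(\xi)\omega(\eta)}{\Delta},\tag{10}$$
where, with all derivatives of $\phi$ taken at $B$,
$$g(\xi)=-d\phi[xx^T],\qquad H=d^2\phi[xx^T,yy^T],$$
$$\omega(\xi)=g(\xi)-d^2\phi[xx^T,A],\qquad\Delta=s+d^2\phi[A,A].$$
Put $\bar\pi=\sum_ka_k\pi^k$ and $\bar\Gamma=\sum_ka_k\Gamma^k$. The second derivative of the inverse trace in the directions $xx^T,yy^T$ is $2(x^TB^{-1}y)(x^TB^{-2}y)$. Combining this with Lemma 5 and the row sums of $\Gamma^k$ gives
$$g(\xi)=\sum_i(cr_i+\bar\pi_i)\xi_i^2,\tag{11}$$
$$H\ge2c\langle\xi,\eta\rangle\sum_ir_i\xi_i\eta_i+\sum_ka_k\Big(\sum_i\pi_i^k\xi_i\eta_i\Big)^2,\tag{12}$$
$$\omega(\xi)=c\sum_ir_i(2r_i-1)\xi_i^2+\sum_{i,j}\bar\Gamma_{ij}\xi_i^2r_j,\tag{13}$$
$$\Delta=s+2c\sum_ir_i(1-r_i)^2+\sum_{i,j}\bar\Gamma_{ij}(1-r_i)(1-r_j).\tag{14}$$
The last sum in (14) is nonnegative because each $\ln e_k$ is concave.

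We now choose the weights. Let $a_n=0$, $a_{n-1}=q_{n-1}$, and $a_k=q_k-q_{k+1}$ for $k\le n-2$. (For $n=1$, there is only $a_1=0$.) These are nonnegative by Lemma 1, and for $1\le m\le n-1$ they satisfy
$$\sum_{k\ge m}a_k=q_m,\qquad\sum_ka_k\min\{k,m\}=p_{m+1}-1.\tag{15}$$
The second identity also holds for $m=0$.

**Theorem 2.** *Fix $n$ and $s>1$, and use the weights above. For all sufficiently large $c$, the function (9) is a certificate of order at most $p_n+s-1$.*

*Proof:* By Lemma 4 and (15), it suffices to show that, for large $c$, we have $\mathcal E\ge0$ whenever $\max_ir_i>1$. Suppose instead that there is a sequence $c\to\infty$ with corresponding $r,\xi,\eta$ for which $\mathcal E<0$. Put
$$X=c\sum_ir_i\xi_i^2,\qquad Y=c\sum_ir_i\eta_i^2,$$
and rescale $\xi$ and $\eta$ so that $X+|\xi|^2=Y+|\eta|^2=1$. Pass to a subsequence along which $X,Y,\xi,\eta$ converge, and along which $\Delta$ and all the $r_i$ converge in $[0,\infty]$.

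Let $T=\{i:r_i\to0\}$ and $m=|T|$. Then $m\le n-1$. For $i\notin T$ we have $cr_i\to\infty$, so $\xi_i,\eta_i\to0$. Set $\sigma=s+p_{m+1}-1$.

*Step 1: the random subsets.* Let $i\in T$ and $j\notin T$. Exchanging $j$ for $i$ multiplies the weight of a subset by $r_j/r_i$, so
$$Pr(j\in J_k,\ i\notin J_k)\le r_i/r_j\to0.$$
Thus, with probability tending to one, $J_k\supseteq T$ if $k\ge m$, and $J_k\subseteq T$ if $k\le m$. It follows that $\pi_i^k\to1$ for $i\in T$ and $k\ge m$, and that $\bar\Gamma_{ij}\to0$ for $i\in T$ and $j\notin T$. The row sums and (15) then give
$$\sum_{i,j\in T}\bar\Gamma_{ij}=\sum_{i\in T}\bar\pi_i+o(1)\to p_{m+1}-1.\tag{16}$$

*Step 2: the denominator.* If $\Delta$ has a finite limit, then (14) forces $r_j\to1$ for all $j\notin T$, and (16) gives $\lim\Delta\ge\sigma$. This inequality also holds if the limit is infinite. We claim that
$$\limsup\frac{(2r_i-1)^2}{\Delta}\le\frac1\sigma\quad\text{for every }i.\tag{17}$$
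If $r_i$ tends to $0$ or $1$, the numerator tends to $1$ and the claim follows. Otherwise, the ratio is at most $(2r_i-1)^2/(2cr_i(1-r_i)^2)$, which tends to $0$.

*Step 3: the mixed derivative.* By (17), each $r_j/\sqrt\Delta$ is bounded. Every term $\bar\Gamma_{ij}\xi_i^2r_j/\sqrt\Delta$ therefore tends to zero: we have $\xi_i\to0$ if $i\notin T$, $r_j\to0$ if $j\in T$, and $\bar\Gamma_{ij}\to0$ in the remaining case. From now on, let $X,Y,\xi,\eta$ denote the limits on the right sides of our estimates. By (13) and (17),
$$\limsup\frac{|\omega(\xi)\omega(\eta)|}{\Delta}\le\frac{XY}{\sigma}.$$

*Step 4: positivity.* Put $b=\sqrt{XY}$ and $\tau=|\langle\xi,\eta\rangle|$. By the Cauchy–Schwarz inequality, the first term of (12) is at least $-2b\tau-o(1)$.

If $m=0$, then $X=Y=1$ and $\tau=0$. Hence $\liminf\mathcal E\ge1-1/s>0$, a contradiction.

If $m\ge1$, put $q=q_m$. Keeping only the terms with $k\ge m$ in (11) and (12), and using Step 1 and (15), we obtain
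$$\liminf\mathcal E\ge(X+q|\xi|^2)(Y+q|\eta|^2)+q\tau^2-2b\tau-\frac{b^2}\sigma.$$
If $b=\tau=0$, the right side is at least $q^2>0$. In general the product is at least $(b+q\tau)^2$, so the right side is at least
$$\Big(1-\frac1\sigma\Big)b^2-2(1-q)b\tau+q(1+q)\tau^2.\tag{18}$$
By (4), this quadratic form would have zero discriminant if $\sigma$ were $p_m+q_m=p_{m+1}$. Since $\sigma>p_{m+1}$, it is positive definite. Thus $\liminf\mathcal E>0$ in every case, which is a contradiction. ∎

Letting $s$ decrease to $1$ and applying Theorem 1 and Lemma 1 gives the main result.

**Theorem 3.** *For every $n\ge1$, the infimum of the orders of certificates on $\mathbb S^n$ is exactly $p_n$, and $p_n=n/3+\frac49\ln n+O(1)$. The Gaussian certificate is optimal if and only if $n\le2$.*

We note that Theorem 3 concerns the guarantee (6), and not the set that the greedy algorithm actually returns. For example, take $A=\mathrm{diag}(-\delta,-1,1,\dots,1)$ and $P_i=2D(\{i\})$. For any spectral certificate and small $\delta$, the algorithm selects index $2$ and then index $1$, which is optimal. Here $A'=A_\delta$, so the right side of (6) nevertheless exceeds $p\ln(1/\delta)-O(1)$ for every $p<p_n$.

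## 6 Extensions and Other Conditions

This section first weakens the submodularity requirement to the one needed for input selection. It then gives a certificate with explicit parameters, and finally considers functions designed for one network.

### 6.1 Extension to Diagonal Increments

Call $F$ a *diagonal certificate* if it is spectral and satisfies the definition of a certificate with (2) replaced by a weaker condition: $S\mapsto-F(A+\alpha D(S))$ is submodular for every $A$ and every $\alpha>0$.

**Theorem 4.** *For $n\ge2$, the infimum of the orders of diagonal certificates lies in $[p_{n-1},p_n]$, an interval of length at most $1/2$.*

*Proof:* The upper bound follows from Theorem 2. For the lower bound, observe that Lemma 2 remains valid when $\sum_iz_i=0$. In that case $u+v$ and $u-v$ are orthogonal and of equal length, so a rotation takes the two increments used in (7) to $\alpha D(\{1\})$ and $\alpha D(\{2\})$. We reserve one eigenvalue $\nu$ to enforce this constraint on $z$.

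For $0\le j\le n-2$, let $f_j(\delta,\nu)$ be the value of $F$ at a matrix whose eigenvalues are $-\delta$, $\nu$, $j$ ones, and $n-2-j$ zeros. We prove by induction that, for every $0<p<p_{j+1}$, there are $C,N>0$ with
$$f_j(\delta,\nu)\le C\delta^p(1+\nu^{-N})\qquad(0<\delta\le1,\ \nu>0).\tag{19}$$
Taking $j=n-2$ and $\nu=1$ then proves the theorem. Every value of $F$ that occurs below is at most $F(\mathrm{diag}(-\delta,0,\dots,0))$. This quantity is bounded by a constant $C_0$ and tends to $0$ with $\delta$.

For $j=0$, let $0<p<1$. On the region $0<\delta\le1$, $\nu\ge K\delta$, take
$$\Psi=C_0K^p\delta^p(1+\nu^{-p}),\qquad z=(\delta,-\delta).$$
Each of the two monomials $\psi$ in $\Psi$ has $\mathcal G_z\psi/\psi=p(p-1)+O(1/K)$, which is negative for large $K$. Also $\Psi\ge C_0$ on both boundary pieces. The maximum argument of Lemma 3 gives $f_0\le\Psi$ on the region. When $\nu<K\delta$, we have $f_0\le C_0\le\Psi$ directly. This proves (19) for $j=0$.

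Now assume (19) for some $j<n-2$. Let $0<q<\rho(p)$, and take $\sigma,\theta,\Theta,\Omega$ as in Lemma 3, with $K\ge\max\{1,\theta\}$ to be fixed. Replace one zero eigenvalue by $\mu$, and call the resulting function $f(\delta,\mu,\nu)$. By monotonicity, it satisfies the bound (19) for all $\mu\ge0$. On $\Omega\times(0,\infty)$, define
$$\Psi=CK^q\delta^\sigma(1+\mu^{-q})(1+K\mu/\nu)(1+\nu^{-N}).$$
Then $f\le\Psi$ when $\delta=1$ or $\mu=K\delta$.

Suppose that $f-\Psi-\epsilon(1-\delta+\mu+\nu)$ is positive somewhere, with $\epsilon>0$. On a superlevel set at a positive level, $\mu$ and $\nu$ are bounded above, and $\delta$ is bounded away from zero. Since $\Psi\le C_0$ there, $\nu$ is also bounded away from zero. Hence a positive maximum is attained at an interior point.

Because $f$ is nonincreasing in $\mu$, we have $\partial_\mu\Psi+\epsilon\le0$ at that point. Differentiating $\ln\Psi$ then gives $K\mu/\nu<q/(1-q)$. Thus both $\delta/\mu$ and $\mu/\nu$ are $O(1/K)$, and the three eigenvalues are distinct for large $K$.

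Put $\ell=\mu-\theta\delta\in[0,\mu]$ and $z=(\theta\delta,-\mu,\ell)$, so that $\sum_iz_i=0$. The function $\Psi$ is a positive combination of monomials $\psi=\delta^\sigma\mu^{-a}\nu^{-b}$ with $-1\le a\le q$ and $0\le b\le N+1$. For each of them,
$$\begin{aligned}\frac{\mathcal G_z\psi}{\psi}={}&\Big(\sigma\theta+a+\frac{b\ell}\nu\Big)^2-\sigma\theta^2+a+\frac{b\ell^2}{\nu^2}-2\theta\,\frac{\sigma\mu-a\delta}{\mu+\delta}\\&+2\theta\ell\,\frac{\sigma-b\delta/\nu}{\nu+\delta}-2\ell\,\frac{a-b\mu/\nu}{\nu-\mu}\\={}&\Theta(a)+O(1/K).\end{aligned}$$
The implied constant depends only on $\sigma,\theta,q,N$. By (8), we can fix $K$ in advance so that these quantities are all negative, contradicting Lemma 2.

Hence $f\le\Psi$ on $\Omega\times(0,\infty)$. For $0<\mu<K\delta$, the same inequality follows directly from (19). Finally,
$$f_{j+1}(\delta,\nu)\le f(\delta,\min\{1,\nu\},\nu)\le C'\delta^\sigma(1+\nu^{-N-q})$$
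for a constant $C'$. Continuity of $\rho$ completes the induction. ∎

### 6.2 Inverse Trace and Determinant Conditions

The limiting slope $1/3$ in Theorem 3 has a direct interpretation. It is the smallest power of the determinant that makes the exponentiated inverse trace supermodular.

**Proposition 2.** *Let $n\ge2$, $c>0$, and $q\ge0$. The function*
$$\Phi(B)=(\det B)^{-q}\exp\left(c\,\mathbf{trace}(B^{-1})\right)$$
*is Loewner supermodular on the positive definite cone if and only if $q\ge1/3$.*

*Proof:* Take $a_n=q$ and all other weights zero, so that $\Phi=e^\phi$. Then $\pi_i^n=1$ and $\Gamma^n=I$, and (12) is an equality. As before, put $X=c\sum_ir_i\xi_i^2$, $Y=c\sum_ir_i\eta_i^2$, $b=\sqrt{XY}$, and $\tau=|\langle\xi,\eta\rangle|$. Then
$$\frac{d^2\Phi[xx^T,yy^T]}{\Phi}=g(\xi)g(\eta)+H\ge(b+q\tau)^2+q\tau^2-2b\tau.\tag{20}$$
The right side equals $(b-(1-q)\tau)^2+(3q-1)\tau^2$, which proves sufficiency.

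If $q<1/3$, take $r_1=N$ and $r_2=1/N$. Let $\xi_1=-\eta_1=\sqrt{(1-q)/(cN)}$ and $\xi_2=\eta_2=1$, with all other coordinates zero. As $N\to\infty$, we have $g(\xi)g(\eta)\to1$ and $H\to q-2(1-q)$. The sum tends to $3q-1<0$. ∎

Theorem 2 gives no explicit value of $c$. The following version has explicit parameters and the same leading term.

**Proposition 3.** *Let $s\ge12$ and $q=1/3+2/s$. Then*
$$F(A)=\inf_{t>0,\ I+tA\succ0}\ \frac{\exp\left(s\,\mathbf{trace}((I+tA)^{-1})\right)}{t^s\det(I+tA)^q}$$
*is a certificate of order at most $s+q(n-1)$. For $n\ge73$, the choice $s=\sqrt{2(n-1)}$ gives order at most $(n-1)/3+2\sqrt{2(n-1)}$.*

*Proof:* This is (9) with $c=s$, $a_n=q$, and all other weights zero. By (13) and (14),
$$\omega(\xi)=\sum_icr_i(2r_i-1+q/c)\xi_i^2,\qquad\Delta\ge s\left(1+2r_i(1-r_i)^2\right)\ \text{ for each }i.$$
We have $|2r-1+q/c|\le\max\{1,2r\}$. For $r\ge1/2$,
$$4r^2\le8+8(r-1)^2\le8\left(1+2r(1-r)^2\right).$$
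Hence $|\omega(\xi)\omega(\eta)|/\Delta\le8b^2/s$. By (10) and (20), $\mathcal E$ is at least the form (18) with $\sigma=s/8$. Since $q\le1/2$,
$$(1-8/s)\,q(1+q)-(1-q)^2=\frac{6-8q(1+q)}{s}\ge0.$$
The form is therefore nonnegative, and Lemma 4 applies. ∎

Evaluating this certificate takes one eigenvalue computation and one convex minimization in a single variable.

### 6.3 Functions Designed for a Single Network

The order describes the limit $\delta\to0$ for a function defined on all matrices. We now show that a loss linear in $n$ persists at a fixed spectral margin, even for a set function designed for one network. The proof uses the standard comparison of supermodular expectations under increased dependence [17].

Let $n=2m\ge6$. Split $V$ into $m$ pairs, and let $\Pi$ be the permutation matrix that exchanges the two nodes of each pair. Then
$$L=3I+\Pi-\frac4n\mathbf 1\mathbf 1^T$$
is a signed Laplacian of norm $4$. Its negative edges are exactly the pairs.

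**Proposition 4.** *Let $G:2^V\to[0,\infty)$ be nonincreasing and supermodular. Suppose that $G(S)=0$ whenever $\lambda_{min}(L(V\setminus S))\ge3/2$. Then some $S$ satisfies*
$$\lambda_{min}(L(V\setminus S))=1\qquad\text{and}\qquad G(S)\le e^{-n/64}G(\emptyset).$$

*Proof:* Let $S_1$ contain one uniformly chosen node from each pair. Let $S_2$ contain each whole pair with probability $1/2$, and neither of its nodes otherwise. All choices are independent. For a pair $\{i,j\}$ disjoint from a set $R$, supermodularity gives
$$G(R\cup\{i\})+G(R\cup\{j\})\le G(R)+G(R\cup\{i,j\}).$$
Changing the distribution one pair at a time yields $\mathbf E(G(S_1))\le\mathbf E(G(S_2))$.

The matrix $L(V\setminus S_1)$ is $3I_m-\frac2m\mathbf 1\mathbf 1^T$, whose smallest eigenvalue is $1$. If $V\setminus S_2$ consists of $k\ge1$ pairs, the smallest eigenvalue of $L(V\setminus S_2)$ is $\min\{2,4-4k/m\}$. Thus $G(S_2)=0$ when $k\le5m/8$, where the case $k=0$ follows by monotonicity. Hoeffding's inequality gives $Pr(k>5m/8)\le e^{-m/32}$. Hence $\mathbf E(G(S_1))\le e^{-n/64}G(\emptyset)$. ∎

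Consider any increasing submodular reformulation of the target $\lambda_{min}\ge5/4$ for this network, and let $G$ be its distance from its maximum value. By Proposition 4, the worst case of $\ln(G(\emptyset)/G(S))$ is at least $n/64$, even among sets that miss the target by $1/4$.

## 7 Numerical Values

The table compares the optimal order, computed from (1) and rounded, with the order of the Gaussian certificate. No simulations were performed.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Optimal order $p_n$ | 1 | 1.5 | 1.943 | 2.360 | 2.761 | 3.152 |
| Gaussian order | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 |

The ratio of the two rows tends to $2/3$. The explicit certificate of Proposition 3 has smaller order than the Gaussian certificate for all $n\ge289$. These comparisons concern the exponent in (5) only. We have not optimized the constant $\kappa$, and we make no claim about performance at moderate accuracy.

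## 8 Conclusions and Future Work

This paper determined how steeply a submodular certificate of positive semidefiniteness can leave its zero set. The optimal order is $p_n=n/3+\frac49\ln n+O(1)$, with $p_n$ given exactly by (1). Asymptotically, two thirds of the order of the Gaussian function of [1] is forced by submodularity, and the remaining third can be removed. In particular, no choice of certificate makes the coefficient of $\ln(1/\delta)$ in the greedy bound independent of the dimension.

Three questions remain open. We do not know whether the infimum $p_n$ is attained for $n\ge3$. For diagonal certificates, we have located the optimal order only within $[p_{n-1},p_n]$. Finally, Theorem 2 rests on a compactness argument, and an explicit bound on its parameter $c$ would be needed to use the nearly optimal certificates in computation.
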